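# The Price of Feasibility in the Dual Domain: Sharp Sample Complexity for Cautious Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many simulator samples are needed to maximize a Lipschitz concave function over the occupancy measures of a Markov decision process with $S$ states, $A$ actions and discount $\gamma$. The output must be $\epsilon$-optimal and violate the flow constraints by at most $\eta\le\epsilon$ in $\ell_1$, both in expectation. Up to absolute constants, the answer is
$$\frac{S}{\eta^2}+\frac{SA}{\epsilon\,\max\{\eta,(1-\gamma)\epsilon\}} .$$
This holds even at $\gamma=1$, with no mixing assumption. It settles how far the duality-gap and feasibility guarantees of Zhang, Bedi, Wang and Koppel (2020) can be improved. In their units the factor $(1-\gamma)^{-4}$ is necessary for every algorithm, although risk-neutral policy learning needs only $(1-\gamma)^{-3}$. Their sample bound can nevertheless be divided by a factor of order $\min\{A,(1-\gamma)^{-1}\}\log(SA)$, and by no more. A model-free primal-dual method attains the optimal rate. For the two-sided duality gap, we show that an additional logarithm is necessary.

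## 1 Introduction

A Markov decision process (MDP) can be solved as a linear program (LP) whose dual variable records how often each state-action pair is used. Stochastic primal-dual methods solve this program from sampled transitions without storing a model (Chen and Wang, 2016; Wang, 2017; Jin and Sidford, 2020). The dual variable also expresses goals that are not sums of rewards, such as safety margins and proximity to a demonstration.

Zhang et al. (2020) formalized such goals as a convex penalty on the dual variable, called *caution*. For penalty weight $c$ and subgradients bounded by $\sigma$, their method reaches duality gap $\epsilon_0$ after
$$O\!\left(\frac{SA\log(SA)\,(1+c\sigma)^2}{(1-\gamma)^4\,\epsilon_0^2}\right)\tag{1.1}$$
samples. They deduce that its output is nearly optimal and nearly feasible. Jin and Sidford (2020) obtain the same power of $1-\gamma$ for ordinary rewards, also through a duality gap.

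The fourth power looks like slack. A near-optimal risk-neutral policy costs only $\widetilde\Theta(SA(1-\gamma)^{-3}\epsilon_0^{-2})$ samples (Azar et al., 2013; Sidford et al., 2018; Li et al., 2020). Concave objectives reduce to sequences of linear ones (Zahavy et al., 2021), for which the episodic minimax regret is now known up to logarithms and lower-order terms (Li and Tsuchiya, 2026). These results concern policies, however. A dual solution must also predict where its policy spends time, accurately enough to balance the flow equations. We know of no earlier minimax analysis of that task.

In this paper we give one, treating optimality and feasibility as separate tolerances. Specifically, we:

- construct instances showing that feasibility alone forces the fourth power in (1.1), whatever the algorithm (Secs. 3 and 5.1);
- design a primal-dual method that reweights its iterates by the current value estimate, which cancels the variance of its temporal differences (Sec. 4);
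- prove that this method, followed by a rollout when $\eta$ is very small, is optimal up to absolute constants, including in a regime where the discount plays no role (Sec. 5.1);
- show that the two-sided duality gap costs an extra factor $\log S$ in one term, and match this when $A$ is at most polynomial in $S$ (Sec. 5.2).

## 2 Preliminaries

### 2.1 Markov Decision Process and Generative Model

There are $S\ge2$ states, $A\ge2$ actions, and $N=SA$ pairs $z=(s,a)$. The discount $\gamma\in[1/2,1]$ and the initial distribution $\xi$ are known. We write $H=(1-\gamma)^{-1}$, and statements involving $H$ assume $\gamma<1$.

A query at $z$ returns a next state drawn from an unknown distribution $P_z$, together with a reward $\hat r$ of mean $r_z$. Define the restart kernel
$$Q_z=\gamma P_z+(1-\gamma)\xi .$$
One query yields a sample of $Q_z$: with probability $1-\gamma$, replace the next state by a draw from $\xi$.

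We write $\mathbf e_i$ for a standard basis vector and $\Pi$ for Euclidean projection. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

### 2.2 Occupancy Measures and Flow Residuals

Let $\Delta$ be the probability simplex on pairs. For $\lambda\in\mathbb R^N$, put $d_s=\sum_a\lambda(s,a)$ and define the *residual*
$$b(\lambda)=\sum_{z=(s,a)}\lambda(z)\,(\mathbf e_s-Q_z)\in\mathbb R^S .$$
It is linear in $\lambda$, and its entries sum to zero. We call $\lambda\in\Delta$ *feasible* if $b(\lambda)=0$. For $\gamma<1$, the feasible points are the normalized occupancy measures $\lambda^\pi$ of stationary policies. For $\gamma=1$, they are the stationary state-action distributions.

If $\lambda\in\Delta$ and $\lambda(s,a)=d_s\pi(a|s)$, then $b(\lambda)=(I-\gamma P_\pi^\top)(d-d^\pi)$. Expanding the inverse as a geometric series gives
$$\|\lambda-\lambda^\pi\|_1\le H\|b(\lambda)\|_1.\tag{2.1}$$

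## 3 Approximate Solutions of the Cautious Program

### 3.1 Problem Formulation

For a convex caution $\rho$, consider
$$F^*=\max\{F(\lambda):\lambda\in\Delta,\ b(\lambda)=0\},\qquad F(\lambda)=\langle r,\lambda\rangle-\rho(\lambda),$$
and fix a maximizer $\lambda^*$.

**Assumption 3.1.** At any $\lambda\in\Delta$, an oracle returns $\hat g$ with $\mathbb E\hat g\in\partial\rho(\lambda)$. For some $\theta\in[0,1]$, almost surely $\hat r\in[0,\theta]$ and $\|\hat g\|_\infty\le1-\theta$.

Thus $F$ is concave and 1-Lipschitz in $\ell_1$. A learner with budget $T$ makes at most $T$ adaptive, possibly randomized, queries and outputs $\bar\lambda\in\Delta$. Its output is an **$(\epsilon,\eta)$-solution** if
$$\mathbb E[F^*-F(\bar\lambda)]\le\epsilon,\qquad \mathbb E\|b(\bar\lambda)\|_1\le\eta .$$
Let $T^*(\epsilon,\eta)$ be the least budget that achieves this on every instance. Our upper bounds use at most $T$ oracle calls and allow any $\xi$. Our lower bounds hold for uniform $\xi$, even if $F$ is known.

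Let $L(v,\lambda)=F(\lambda)-\langle v,b(\lambda)\rangle$ and $\mathcal V=\{v:\|v\|_\infty\le2H\}$. The gap used by Zhang et al. (2020) is
$$G(\bar\lambda)=L(\bar v,\lambda^*)-\min_{v\in\mathcal V}L(v,\bar\lambda)=F^*-F(\bar\lambda)+2H\|b(\bar\lambda)\|_1 ,$$
which does not depend on $\bar v$. By (2.1),
$$F^*-F(\lambda)+H\|b(\lambda)\|_1\ge0\qquad\text{for all }\lambda\in\Delta.\tag{3.1}$$

To convert to their units, multiply $\lambda$ by $H$, multiply the objective by $H(1+c\sigma)$, and take $\theta=1/(1+c\sigma)$. Their accuracy $\epsilon_0$ then corresponds to
$$\epsilon=\frac{(1-\gamma)\epsilon_0}{1+c\sigma},\qquad \eta=(1-\gamma)\epsilon.\tag{3.2}$$
Their Theorem 5.3 states that $\mathbb EG\le\epsilon$. Their Theorem 5.4, which is proved in expectation, provides an $(\epsilon,\eta)$-solution.

### 3.2 Examples of Hard Instances

Each family below isolates one cost. The first is the usual hypercube from distribution estimation (Assouad, 1983). The other two adapt the rare-exit constructions of Jaksch et al. (2010) and Azar et al. (2013). Their analysis must now allow for outputs that exploit infeasibility.

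**Example 3.1 (Shared perturbation).** Let $P^0$ be any kernel with all entries at least $1/(2S)$. For $\delta\le1/4$ and $\tau\in\{\pm1\}^{\lfloor S/2\rfloor}$, set
$$P^\tau_z=P^0_z+\frac\delta S\sum_i\tau_i(\mathbf e_{2i-1}-\mathbf e_{2i})\qquad\text{for every }z.$$
No choice of actions avoids the unknown part of the flow.

In the next two examples the states are $0,1,\dots,n$, with $n=S-1$, and $F(\lambda)=1-d_0$. This objective is available for every $\theta$: use reward $\theta\mathbf 1\{s\ne0\}$ and $\rho(\lambda)=-(1-\theta)\sum_{s\ne0}d_s$. A state $i\ge1$ may have a hidden special action $a_i$. Action $a$ moves from $i$ to $0$ with probability
$$p\,(1-\delta\mathbf 1\{a=a_i\}),\qquad p,\delta\in(0,1/2].$$

**Example 3.2 (Rare exits with return).** Every $i\ge1$ has a special action. A transition from $i$ that does not exit moves to a uniform state of $\{1,\dots,n\}$. State $0$ moves to such a uniform state with probability $p$, and otherwise stays.

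**Example 3.3 (Partly marked states).** Only some states, called *marked*, have a special action. A transition from $i$ that does not exit stays at $i$. State $0$ is absorbing.

## 4 Tilted Stochastic Primal-Dual Method

Standard analyses bound a squared temporal difference by the squared range of the value function, and pay this at all $N$ pairs. Three changes avoid that cost.

First, we measure temporal differences on a logarithmic scale. For a positive function $h$ on states, let $u=\log(h(s')/h(s))$. If $u\ge-1$, then
$$-u\ \ge\ \frac{h(s)-h(s')}{h(s)}+\frac{u^2}{3},\tag{4.1}$$
because $e^u\ge1+u+u^2/2+u^3/6$. Averaged under a weight vector $w$, the first term on the right tests the residual of the *tilted* vector $w/h$. The second term pays for the sampling variance. Logarithmic ratios of this kind go back to Donsker and Varadhan (1975).

Second, we need a proximal term whose error is that same variance. We use the Bregman divergence $D$ of the Bose–Einstein entropy
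$$\psi(w)=\sum_z\varphi(w(z)),\qquad \varphi(x)=Nx\log(Nx)-(1+Nx)\log(1+Nx).$$
Since $\varphi''(x)=1/(x(x+1/N))$, it acts as an entropy below $1/N$ and as a logarithmic barrier above. Barriers are a known route to second-order regret bounds (Wei and Luo, 2018). Li and Tsuchiya (2026) control temporal differences with a sum of entropy and barrier terms.

Third, we write $h=1+my$ and learn the magnitude $m$ separately from the direction $y$, following Cutkosky and Orabona (2018). This lets one run serve every penalty level at once.

> **Algorithm 1: Tilted primal-dual method**
>
> **Input:** $T$, $\kappa\in(0,1/3]$, $M\in[1,1/(3\kappa)]$. Set $\beta=1/128$ and $\alpha=\sqrt{S/(8T)}$.
>
> **Initialize:** $w_1=\mathbf 1/N$, $y_1=0\in\mathbb R^S$, $m_1=\kappa$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $h_t=\mathbf 1+m_ty_t$, $\ \lambda_t(s,a)=w_t(s,a)/h_t(s)$, and $\zeta_t=(w_t+\mathbf 1/N)/2$.
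> 2. Draw $z_t=(s_t,a_t)\sim\zeta_t$. Query it to obtain $\hat r_t$ and $s_t'\sim Q_{z_t}$. Call the oracle at $w_t$ to obtain $\hat g_t$.
> 3. With $u_t=\log(h_t(s_t')/h_t(s_t))$ and $\phi_t=\kappa\hat r_t+u_t$, form
> $$\hat q_t=\frac{\phi_t+\beta\phi_t^2}{\zeta_t(z_t)}\mathbf e_{z_t}-\kappa\hat g_t,\qquad \hat b_t=\frac{\lambda_t(z_t)}{\zeta_t(z_t)}(\mathbf e_{s_t}-\mathbf e_{s'_t}),\qquad \ell_t=\langle y_t,\hat b_t\rangle-2\kappa .$$
> 4. Update
> $$w_{t+1}=\arg\max_{w\in\Delta}\{\beta\langle\hat q_t,w\rangle-D(w,w_t)\},$$
> $$y_{t+1}=\Pi_{[0,1]^S}(y_t+\alpha\hat b_t),\qquad m_{t+1}=\Pi_{[\kappa,\kappa M]}\Big(\frac{m_t}{1-\beta m_t\ell_t}\Big).$$
>
> **Output:** $\bar\lambda=\sum_t\lambda_t/\|\sum_t\lambda_t\|_1$ and $\bar v=\frac1{\kappa T}\sum_t\log h_t-\frac M2\mathbf 1$.

The method stores $O(N)$ numbers, and the $w$-update is explicit up to one normalizing scalar. The term $\beta\phi_t^2$ is an optimistic bias in the spirit of Auer et al. (2002). It is needed only for Section 5.2.

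## 5 Sample Complexity Analysis

All of our upper bounds rest on the following inequality, which does not involve the discount.

**Theorem 5.1 (Convergence at every penalty level).** If $T\ge S/\kappa^2$, then for every $\Lambda\in[1,M]$ the output of Algorithm 1 satisfies
$$\mathbb E\Big[F^*-F(\bar\lambda)+\tfrac38\Lambda\|b(\bar\lambda)\|_1\Big]\le\frac{256N}{\kappa T}+136\,\kappa\Lambda .\tag{5.1}$$
The inequality remains true with $\max_{\lambda\in\Delta}L(\bar v,\lambda)$ in place of $F^*$, after adding $513N\log N/(\kappa T)+\kappa$ to the right side.

The proof is in Appendix A. Taking $\Lambda=1$ controls the objective, and taking $\Lambda=M$ controls the residual.

### 5.1 The Tradeoff Between Optimality and Feasibility

From now on, assume $0<\eta\le\epsilon\le1/2000$. The first lower bound is local and does not depend on the objective.

**Proposition 5.2 (Cost of feasibility).** Fix a kernel $P^0$ with entries at least $1/(2S)$, any caution, and any law of the reward given $(s,a,s')$. Suppose a learner achieves $\mathbb E\|b(\bar\lambda)\|_1\le\eta$ on every kernel with $\max_z\|P_z-P^0_z\|_1\le13\eta$. Then $T\gtrsim S/\eta^2$.

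**Proposition 5.3 (Cost of optimality).** Take $p=\frac12\max\{\eta/\epsilon,1-\gamma\}$ and $\delta=1000\epsilon$ in Example 3.2. A learner that returns an $(\epsilon,\eta)$-solution on all these instances has $T\gtrsim SA/(p\epsilon^2)$.

Appendices B and C prove these propositions. Together they give the lower half of our main result.

**Theorem 5.4 (Minimax sample complexity).** For all $S,A\ge2$, $\gamma\in[1/2,1]$ and $0<\eta\le\epsilon\le1/2000$,
$$T^*(\epsilon,\eta)\ \asymp\ \frac{S}{\eta^2}+\frac{SA}{\epsilon\,\max\{\eta,(1-\gamma)\epsilon\}} .$$

The second term equals $SA\epsilon^{-2}\min\{\epsilon/\eta,H\}$. The ratio of the two tolerances therefore acts as a horizon, and it replaces $H$ whenever it is smaller. Specializing to (3.2) gives the following.

**Corollary 5.5 (The optimal form of (1.1)).** The least budget that guarantees $\mathbb EG(\bar\lambda)\le\epsilon$ is of order $SH(H+A)/\epsilon^2$. In the units of Zhang et al. (2020), the guarantee of their Theorem 5.3, and that of their Theorem 5.4, each have minimax sample complexity
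$$\Theta\!\left(\frac{(1+c\sigma)^2}{\epsilon_0^2}\left[\frac{S}{(1-\gamma)^4}+\frac{SA}{(1-\gamma)^3}\right]\right).$$

Appendix D proves both statements. When $\rho=0$ and $\eta\le(1-\gamma)\epsilon$, the upper bound also follows, up to logarithms, from the policy algorithms cited in Section 1 and the rollout in Appendix D. Those algorithms show that a small duality gap is harder to obtain than a good policy, by a factor of about $H/A$ when $A\ll H$.

**Remark (A smaller set $\mathcal V$ does not help).** Suppose $\mathcal V$ is chosen in advance and contains an optimal multiplier for every risk-neutral instance with uniform $\xi$. Make all states absorbing and give reward one on a set $U$. The optimal multiplier is then $H\mathbf 1_U$, up to an additive constant. Since $U$ is arbitrary, $\sup_{v\in\mathcal V}\langle v,b\rangle\ge\frac H2\|b\|_1$ for every residual $b$. When $F\equiv0$, this supremum is the gap, so Proposition 5.2 still forces $T\gtrsim SH^2/\epsilon^2$.

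### 5.2 Extension to the Two-Sided Duality Gap

The gap $G$ asks nothing of $\bar v$. The usual saddle-point gap does:
$$\Gamma(\bar v,\bar\lambda)=\max_{\lambda\in\Delta}L(\bar v,\lambda)-\min_{v\in\mathcal V}L(v,\bar\lambda)\ \ge\ G(\bar\lambda).$$

**Theorem 5.6 (Cost of a saddle point).** Let $T^\Gamma(\epsilon)$ be the least budget that yields $(\bar v,\bar\lambda)\in\mathcal V\times\Delta$ with $\mathbb E\Gamma\le\epsilon$ on every instance. Then
$$\frac{SH(H+A\log S)}{\epsilon^2}\ \lesssim\ T^\Gamma(\epsilon)\ \lesssim\ \frac{SH(H+A\log(SA))}{\epsilon^2}.$$

The bounds match when $A$ is at most polynomial in $S$. The logarithm appears because $\bar v$ must nearly satisfy the Bellman inequality at every state, whereas $\bar\lambda$ need only act well on average. The proof is in Appendix E.

## 6 Conclusions

The cost of solving the cautious program is a sum of two terms. Balancing the flow costs $S/\eta^2$, regardless of the number of actions. Choosing the actions costs $SA/\epsilon^2$ times the shorter of the horizons $H$ and $\epsilon/\eta$. The first term explains the fourth power in duality-gap bounds, and the tilted method keeps that power from multiplying $A$.

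We have not optimized constants, and we have not treated $\eta>\epsilon$ or nonconvex cautions. The correct logarithm in Theorem 5.6 remains open when $A$ is superpolynomial in $S$.

# Supplementary Material

## A Proof of Theorem 5.1

Let $\mathbb E_t$ condition on everything before iteration $t$. Define
$$g_t=\mathbb E_t\hat g_t,\qquad \omega_t=\frac{w_t(z_t)}{\zeta_t(z_t)},\qquad V=\mathbb E\sum_t\omega_tu_t^2,$$
$$q_t(z)=\kappa(r_z-g_t(z))+\langle Q_z,\log h_t\rangle-\log h_t(s),\qquad Z(\lambda)=\sum_t\langle q_t-\hat q_t,\lambda\rangle .$$
Since $m_t\le\kappa M\le1/3$, we have $1\le h_t\le4/3$, $|u_t|\le1/3$ and $|\phi_t|\le1$. Also $\omega_t\le2$ and $\mathbb E_t\omega_t=1$. Hence
$$\mathbb E\sum_t\omega_t\phi_t^2\le2\kappa^2T+2V.\tag{A.1}$$
The definition of the tilt gives the identity
$$m_t\langle y_t,\hat b_t\rangle=\omega_t\frac{h_t(s_t)-h_t(s_t')}{h_t(s_t)}=\omega_t(1-e^{u_t}).\tag{A.2}$$

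We use one lemma for each of the three updates and a fourth for the sampling error.

**Lemma A.1.** For every $\lambda\in\Delta$, possibly depending on the entire run,
$$\mathbb E\sum_t\langle q_t,\lambda-w_t\rangle\le\mathbb EZ(\lambda)+256N+\beta(34\kappa^2T+26V).$$

**Lemma A.2.** For every $\Lambda\in[1,M]$,
$$\mathbb E\sum_t(\kappa\Lambda-m_t)\ell_t\le128\Lambda+\beta(8\kappa^2T+16V).$$

**Lemma A.3.** $\ \mathbb E\sum_t\ell_t\ge\frac38T\,\mathbb E\|b(\bar\lambda)\|_1-5\sqrt{ST}-2\kappa T$.

**Lemma A.4.** $\ \mathbb EZ(\lambda^*)\le0$ and $\mathbb E\max_{\lambda\in\Delta}Z(\lambda)\le513N\log N+\kappa^2T$.

*Proof of the theorem.* Concavity of $F$ gives
$$\langle q_t,\lambda-w_t\rangle\ge\kappa\big(F(\lambda)-F(w_t)\big)-\langle\log h_t,b(\lambda)\rangle-\mathbb E_t[\omega_tu_t].$$
By (4.1) and (A.2),
$$-\omega_tu_t\ge m_t\langle y_t,\hat b_t\rangle+\omega_tu_t^2/3 .$$

Next we bound the effect of tilting on the objective. Let $\bar w,\tilde\lambda,\bar m$ be the averages of $w_t,\lambda_t,m_t$. Both $\bar w$ and $\bar\lambda$ are probability vectors that dominate $\tilde\lambda$, and $1-\|\tilde\lambda\|_1\le\bar m$. Therefore $\|\bar w-\bar\lambda\|_1\le2\bar m$, and
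$$\sum_tF(w_t)\le TF(\bar w)\le TF(\bar\lambda)+2\sum_tm_t .$$
Combine the last three displays, using $\langle\mathbf 1,b(\lambda)\rangle=0$, to obtain
$$\mathbb E\sum_t\langle q_t,\lambda-w_t\rangle\ge\kappa T\,\mathbb E[L(\bar v,\lambda)-F(\bar\lambda)]+\mathbb E\sum_tm_t\ell_t+\frac V3 .$$

Now apply Lemmas A.1 and A.2. Their variance terms total $42\beta V\le V/3$, so the last term above cancels them. This leaves
$$\kappa T\,\mathbb E[L(\bar v,\lambda)-F(\bar\lambda)]+\kappa\Lambda\,\mathbb E\sum_t\ell_t\le\mathbb EZ(\lambda)+256N+128\Lambda+\kappa^2T .$$
Insert Lemma A.3, divide by $\kappa T$, and use $\Lambda\ge1$:
$$\mathbb E\Big[L(\bar v,\lambda)-F(\bar\lambda)+\tfrac38\Lambda\|b(\bar\lambda)\|_1\Big]\le\frac{\mathbb EZ(\lambda)+256N}{\kappa T}+\Lambda\Big(3\kappa+\frac{128}{\kappa T}+5\sqrt{\frac ST}\Big).$$
Since $T\ge S/\kappa^2$, the last parenthesis is at most $136\kappa$. Take $\lambda=\lambda^*$, for which $L(\bar v,\lambda^*)=F^*$, or take a maximizer of $L(\bar v,\cdot)$. Lemma A.4 gives the two claims. ∎

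### A.1 Proof of Lemma A.1

The iterates $w_t$ are positive because $\varphi'(0^+)=-\infty$. Optimality of $w_{t+1}$ and the three-point identity for $D$ give
$$\beta\langle\hat q_t,\lambda-w_t\rangle\le D(\lambda,w_t)-D(\lambda,w_{t+1})+\big[\beta\langle\hat q_t,w_{t+1}-w_t\rangle-D(w_{t+1},w_t)\big].$$

We bound the bracket one coordinate at a time. Write $w=w_t(z)$, $\zeta=\zeta_t(z)$ and $k=\beta\hat q_t(z)$. Then $|k|\le2\beta/\zeta\le1/(8\zeta)$. On $(0,2w]$ we have $\varphi''\ge1/(8w\zeta)$. The concave function
$$x\mapsto k(x-w)-\big[\varphi(x)-\varphi(w)-\varphi'(w)(x-w)\big]$$
therefore has nonpositive derivative at $2w$, and it attains its maximum over $x\ge0$ in $[0,2w]$. On that interval it is at most
$$k(x-w)-\frac{(x-w)^2}{16w\zeta}\le4w\zeta k^2 .$$
Summing over $z$ and using $2(1+\beta)^2\le3$, the bracket is at most $4\beta^2(3\omega_t\phi_t^2+2\kappa^2)$.

The vector $\nabla\psi(w_1)$ is constant and $\psi\le0$. Hence $D(\lambda,w_1)\le-\psi(w_1)=2N\log2\le2N$. Summing over $t$ and applying (A.1),
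$$\mathbb E\sum_t\langle\hat q_t,\lambda-w_t\rangle\le256N+\beta(32\kappa^2T+24V).$$
Finally, $\mathbb E_t\langle\hat q_t-q_t,w_t\rangle=\beta\,\mathbb E_t[\omega_t\phi_t^2]$. A second use of (A.1) proves the lemma. ∎

### A.2 Proof of Lemma A.2

Let $m=\kappa\Lambda$ and $J(x)=m/x-1-\log(m/x)\ge0$. The function $J$ decreases on $(0,m]$ and increases afterwards, so projection onto $[\kappa,\kappa M]$ cannot increase it. We have $|m_t\ell_t|\le1$, and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. Thus
$$J(m_{t+1})-J(m_t)\le-\beta m\ell_t-\log(1-\beta m_t\ell_t)\le-\beta(m-m_t)\ell_t+\beta^2(m_t\ell_t)^2 .$$
By (A.2), $|e^{u_t}-1|\le2|u_t|$ and $\omega_t\le2$,
$$(m_t\ell_t)^2\le16\omega_tu_t^2+8\kappa^2 .$$
Sum over $t$, divide by $\beta$, and use $J(m_1)\le\Lambda$. ∎

### A.3 Proof of Lemma A.3

We have $\|\hat b_t\|_2^2\le8$. Since projection is nonexpansive, every $y\in[0,1]^S$ satisfies
$$2\alpha\langle y-y_t,\hat b_t\rangle\le\|y-y_t\|_2^2-\|y-y_{t+1}\|_2^2+8\alpha^2 .$$
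Sum over $t$ and maximize over $y$. Because the entries of $\sum_t\hat b_t$ sum to zero,
$$\sum_t\langle y_t,\hat b_t\rangle\ge\tfrac12\Big\|\sum_t\hat b_t\Big\|_1-\sqrt{8ST}.$$
Moreover $\mathbb E_t\hat b_t=b(\lambda_t)$. Orthogonality of martingale increments and Cauchy–Schwarz give
$$\mathbb E\Big\|\sum_t\big(\hat b_t-b(\lambda_t)\big)\Big\|_1\le\sqrt{8ST}.$$
By linearity of $b$ and $h_t\le4/3$, we have $\|\sum_tb(\lambda_t)\|_1\ge\frac34T\|b(\bar\lambda)\|_1$. The claim follows since $\frac32\sqrt8<5$. ∎

### A.4 Proof of Lemma A.4

Put $X_t=\hat q_t+\kappa\hat g_t$, and define
$$\bar X_t(z)=\mathbb E_t[\phi_t\mid z_t=z],\qquad Y_t(z)=\mathbb E_t[\phi_t^2\mid z_t=z].$$
Then $\mathbb E_tX_t=\bar X_t+\beta Y_t$ and $q_t-\hat q_t=\bar X_t-X_t+\kappa(\hat g_t-g_t)$. So $\mathbb E_t[q_t-\hat q_t]\le0$ entrywise, which proves the first claim.

Let $k=\beta/(4N)$. Since $\zeta_t\ge1/(2N)$, we have $|kX_t(z)|\le1$ and $\mathbb E_tX_t(z)^2\le4NY_t(z)$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$,
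$$\mathbb E_te^{-kX_t(z)}\le1-k\bar X_t(z)-k\beta Y_t(z)+4Nk^2Y_t(z)\le e^{-k\bar X_t(z)}.$$
Hence $\mathbb E\exp\big(k\sum_t(\bar X_t-X_t)(z)\big)\le1$ for each $z$. By Jensen's inequality,
$$\mathbb E\max_z\sum_t(\bar X_t-X_t)(z)\le\frac{\log N}{k}=512N\log N .$$
The same argument with Hoeffding's lemma gives
$$\kappa\,\mathbb E\max_z\sum_t(\hat g_t-g_t)(z)\le\kappa\sqrt{2T\log N}\le\kappa^2T+\log N .$$
Adding the last two bounds proves the second claim. ∎

## B Proof of Proposition 5.2

Use Example 3.1 with $\delta=13\eta$ and uniformly random signs. Each row of $P^\tau$ is within $\delta$ of the corresponding row of $P^0$ in $\ell_1$. Let $b^\tau$ and $b^0$ be the residuals of the output under these two kernels. Then
$$b^\tau=b^0-\frac{\gamma\delta}{S}\sum_i\tau_i(\mathbf e_{2i-1}-\mathbf e_{2i}).$$
The vector $b^0$ can be computed from the output, so we may guess $\tau_i$ by the sign of $b^0_{2i-1}-b^0_{2i}$. A wrong guess implies
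$$|b^\tau_{2i-1}|+|b^\tau_{2i}|\ge2\gamma\delta/S\ge\delta/S.$$

All entries of $P^\tau$ are at least $1/(4S)$. If two sign vectors differ in one place, the KL divergence between their answers to any query is at most the $\chi^2$ divergence, and so at most
$$2\,(2\delta/S)^2\cdot4S=32\delta^2/S .$$
Suppose $T\le S/(64\delta^2)$. The chain rule and Pinsker's inequality bound the total variation distance between the two transcripts by $1/2$. Each guess is then wrong with probability at least $1/4$, and
$$\mathbb E\|b^\tau\|_1\ge\lfloor S/2\rfloor\frac{\delta}{4S}\ge\frac\delta{12}>\eta .$$
This contradicts the hypothesis, so $T>S/(64\delta^2)$. ∎

## C Proof of Proposition 5.3

Here and in Appendix E we use the following bound on the KL divergence between Bernoulli laws:
$$\mathrm{kl}\big(p,p(1-\delta)\big)\le\frac{p^2\delta^2}{p(1-\delta)(1-p+p\delta)}\le4p\delta^2 .\tag{C.1}$$

**Step 1. Little mass lies on non-special actions.** For $\lambda\in\Delta$, let $W=\sum_{i\ge1}\lambda(i,a_i)$ and $B=1-d_0-W\ge0$. Put $\nu=1-\gamma+2\gamma p$, so that $p\le\nu\le4p$. The residual at state $0$ is
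$$b_0=\nu d_0+\gamma p\delta W-c_0,\qquad c_0=\gamma p+\frac{1-\gamma}S\le\frac\nu2 .\tag{C.2}$$
Let $\lambda^\circ$ be a feasible point that uses only special actions at the states $i\ge1$. Subtracting (C.2) for $\lambda^\circ$ from (C.2) for $\lambda$ gives
$$(\nu-\gamma p\delta)\big(F(\lambda^\circ)-F(\lambda)\big)=b_0+\gamma p\delta B .$$
The coefficient on the left lies in $(0,4p]$, so $\lambda^\circ$ is optimal. Since $\eta\le2p\epsilon$, an $(\epsilon,\eta)$-solution satisfies $\gamma p\delta\,\mathbb EB\le6p\epsilon$. Hence $\mathbb EB\le12\epsilon/\delta$.

**Step 2. The mass is spread over the states.** Write $\lambda(i,a)=d_i\pi(a|i)$, and define
$$\mathrm{err}=\frac1n\sum_{i\ge1}\big(1-\pi(a_i|i)\big).$$
All states $i\ge1$ receive the same inflow $f=d_i-b_i$, and $nf=1-d_0+b_0$. By (C.2), $d_0\le1/2+|b_0|/p$. Therefore
$$B\ge nf\cdot\mathrm{err}-\sum_{i\ge1}|b_i|\ge\frac{\mathrm{err}}2-\frac{2\|b\|_1}{p}.$$
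For the learner's output, this gives $\mathbb E\,\mathrm{err}\le24\epsilon/\delta+8\epsilon<1/4$.

**Step 3. Finding the special actions is expensive.** Draw the $a_i$ independently and uniformly, and draw guesses $\hat a_i\sim\pi(\cdot|i)$ from the output. At most $n/8$ states receive more than $t=8T/n$ queries.

Fix $i$ and the special actions of the other states. Abort the run just before it would exceed $t$ queries at $i$. Let $\mathbb P_a$ be its law when $a_i=a$, and let $\mathbb P_\varnothing$ be its law when $i$ has no special action. By the chain rule and (C.1),
$$\sum_a\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_a)\le4p\delta^2t .$$
The events $E_a=\{\text{not aborted},\ \hat a_i=a\}$ are disjoint. Pinsker's and Jensen's inequalities give
$$\frac1A\sum_a\mathbb P_a(E_a)\le\frac1A+\sqrt{\frac{2p\delta^2t}{A}} .$$
Averaging over $i$ and the other special actions,
$$\frac34<1-\mathbb E\,\mathrm{err}\le\frac18+\frac12+\sqrt{\frac{16p\delta^2T}{nA}} .$$
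Thus $T>nA/(1024p\delta^2)$. ∎

## D Proofs of Theorem 5.4 and Corollary 5.5

The lower bound follows from Propositions 5.2 and 5.3. For the upper bound there are two cases.

**The case $\eta\ge(1-\gamma)\epsilon$.** Run Algorithm 1 with
$$\kappa=\frac{\eta}{400},\qquad M=\frac1{3\kappa},\qquad T=\Big\lceil\frac S{\kappa^2}+\frac{512N}{\kappa\epsilon}\Big\rceil .$$
Taking $\Lambda=1$ in (5.1) gives $\mathbb E[F^*-F(\bar\lambda)]\le\epsilon/2+136\kappa\le\epsilon$. Taking $\Lambda=M$ and using $F^*-F(\bar\lambda)\ge-2$ gives
$$\frac{\mathbb E\|b(\bar\lambda)\|_1}{8\kappa}\le2+\frac\epsilon2+\frac{136}3<50 .$$
Hence $\mathbb E\|b(\bar\lambda)\|_1\le\eta$.

**The case $\eta<(1-\gamma)\epsilon$.** Use the first case to compute an $(\epsilon/3,\epsilon/(3H))$-solution. This takes $O(SH^2/\epsilon^2+NH/\epsilon^2)$ samples, which is within the budget because $H/\epsilon<1/\eta$. Let $\pi$ be its policy. By (2.1), $\mathbb E[F^*-F(\lambda^\pi)]\le2\epsilon/3$.

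Simulate $k=\lceil81S/\eta^2\rceil$ transitions of $\pi$ under $Q$, visiting $s_1,\dots,s_{k+1}$. Output
$$\hat\lambda(s,a)=\frac{|\{t\le k:s_t=s\}|}{k}\,\pi(a|s).$$
Its residual telescopes:
$$k\,b(\hat\lambda)=\mathbf e_{s_1}-\mathbf e_{s_{k+1}}+\sum_{t\le k}\big(\mathbf e_{s_{t+1}}-Q_\pi(s_t,\cdot)\big).$$
The summands are martingale differences with expected squared Euclidean norm at most one. Hence
$$\mathbb E\|b(\hat\lambda)\|_1\le\frac2k+\sqrt{\frac Sk}\le\frac\eta3 .$$
By (2.1), $\mathbb E|F(\hat\lambda)-F(\lambda^\pi)|\le H\eta/3\le\epsilon/3$. So $\hat\lambda$ is an $(\epsilon,\eta)$-solution, and the theorem is proved.

**The corollary.** By (3.1), $G\ge\max\{F^*-F,\ H\|b\|_1\}$. Thus $\mathbb EG\le\epsilon$ yields an $(\epsilon,\epsilon/H)$-solution. Conversely, an $(\epsilon/3,\epsilon/(3H))$-solution has $\mathbb EG\le\epsilon$. Apply the theorem and substitute (3.2). ∎

## E Proof of Theorem 5.6

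Write $U(v)=\max_{\lambda\in\Delta}L(v,\lambda)\ge F^*$, so that $\Gamma=U(\bar v)-F(\bar\lambda)+2H\|b(\bar\lambda)\|_1$.

### E.1 Upper bound

Run Algorithm 1 with $M=4H$ and $\kappa=\epsilon/(2400H)$. Since $0\le\log h_t\le\kappa M$, we have $\bar v\in\mathcal V$. By (3.1),
$$\Gamma\le2\big[U(\bar v)-F(\bar\lambda)+\tfrac32H\|b(\bar\lambda)\|_1\big].$$
For $T\ge S/\kappa^2$, the second part of Theorem 5.1 with $\Lambda=4H$ gives
$$\mathbb E\Gamma\le\frac{1538N\log N}{\kappa T}+1090\,\kappa H .$$
This is at most $\epsilon$ once also $T\ge3100N\log N/(\kappa\epsilon)$. ∎

### E.2 Lower bound

Since $\Gamma\ge G$, Corollary 5.5 gives $T\gtrsim SH(H+A)/\epsilon^2$. It remains to prove $T\gtrsim SAH\log S/\epsilon^2$ when $S$ exceeds a large absolute constant.

Use Example 3.3 with $p=1-\gamma$ and $\delta=1000\epsilon$. Mark each state $i\ge1$ independently with probability $1/2$, and choose its special action uniformly.

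**Step 1. A small gap identifies many unmarked states without error.** Adding a constant to $\bar v$ does not change $U(\bar v)$, so assume $\bar v_0=0$. Define
$$x_i=p\bar v_i,\qquad x_i^*=\frac1{1+\gamma-\gamma\delta\mathbf 1\{i\text{ marked}\}}\le\frac45,$$
$$\mu=\max_{z=(s,a)}\big[\mathbf 1\{s\ne0\}+\gamma\langle P_z,\bar v\rangle-\bar v_s\big].$$
Then $F^*=\frac1S\sum_ix_i^*$ and $U(\bar v)=\mu+\frac1S\sum_ix_i$. State $0$ shows that $\mu\ge0$. The action with the least exit probability at $i$ shows that $1-x_i/x_i^*\le\mu$. Thus $k_i=x_i-(1-\mu)x_i^*$ is nonnegative, and (3.1) gives
$$\Gamma\ge U(\bar v)-F^*=\mu(1-F^*)+\frac1S\sum_ik_i\ge\frac\mu5+\frac1S\sum_ik_i .$$

By Markov's inequality, $\Gamma\le4\epsilon$ with probability at least $3/4$. On this event $\mu\le20\epsilon$, and at most $S/25$ indices have $k_i>100\epsilon$. Consider the set
$$I=\Big\{i\ge1:\ x_i\le\frac1{1+\gamma}+100\epsilon\Big\},$$
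which is determined by the output. On the same event, every marked state satisfies
$$x_i\ge x_i^*-\mu\ge\frac1{1+\gamma}+\frac\delta8-20\epsilon,$$
and so lies outside $I$. All but at most $S/25$ unmarked states lie in $I$.

For large $n$, at least $n/3$ states are unmarked with probability at least $3/4$. Therefore the event
$$E=\{|I|\ge n/4\text{ and }I\text{ contains no marked state}\}$$
has probability at least $1/2$.

**Step 2. This requires logarithmically large posterior log-odds.** The likelihood factorizes over states. Hence the marks are independent given the transcript, in which we include the learner's random seed. Let $\chi_i$ be the posterior probability that $i$ is marked. Then
$$\mathbb P(E\mid\text{transcript})=\mathbf 1\{|I|\ge n/4\}\prod_{i\in I}(1-\chi_i).$$
This variable has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/4$. In that case $\sum_{i\in I}\chi_i<2$, and at least $n/8$ states have $\chi_i\le16/n$.

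The function $(1-\chi)\log\frac{1-\chi}{\chi}$ is always at least $-1$. It is at least $\frac12\log\frac n{32}$ when $\chi\le16/n$ and $n\ge32$. Consequently
$$\mathbb E\sum_i(1-\chi_i)\log\frac{1-\chi_i}{\chi_i}\ge\frac n{64}\log\frac n{32}-n .\tag{E.1}$$

**Step 3. Each query contributes little to these log-odds.** Let $R_{ia}$ be the likelihood ratio of the observations at $(i,a)$, comparing a special action with an ordinary one. Bayes' rule gives $\chi_i/(1-\chi_i)=\frac1A\sum_aR_{ia}$. By Jensen's inequality,
$$\log\frac{1-\chi_i}{\chi_i}\le-\frac1A\sum_a\log R_{ia}.$$
On any instance where $i$ is unmarked, $\mathbb E[-\log R_{ia}]$ equals the expected number of queries at $(i,a)$ times $\mathrm{kl}(p,p(1-\delta))$. Multiply the last display by $\mathbf 1\{i\text{ unmarked}\}$, take expectations, and sum over $i$. By (C.1),
$$\mathbb E\sum_i(1-\chi_i)\log\frac{1-\chi_i}{\chi_i}\le\frac{4p\delta^2T}{A}.$$
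Comparison with (E.1) gives, for all sufficiently large $S$,
$$T\gtrsim\frac{An\log n}{p\delta^2}\asymp\frac{SAH\log S}{\epsilon^2}.\qquad\blacksquare$$
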